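\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\ }

\title{The memory needed to estimate a density\\ from an individual sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deterministic machine reads a numerical sequence once and must estimate
the density that describes its limiting relative frequencies. Bounds on the
variation of the density are given, so that $L_1$ consistent estimation is
possible when memory is free. We determine how many states the machine must
be able to reach within $n$ steps. For every $\epsilon>0$ there is a
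consistent machine with at most $\epsilon n^2+n+1$ states. With $o(n^2)$
states, the worst-case limiting error is no smaller than that of the estimate
zero. If the machine may consult a clock, a non-decreasing budget of $M(n)$
states at time $n$ suffices if and only if $\limsup M(n)/n>0$. The same
quadratic threshold for consistency holds for every class of densities that
can be estimated at all and has a non-isolated member, while linearly many
states suffice for a finite class.
\end{abstract}

\section{Introduction}

Let $x_1,x_2,\ldots$ be real numbers, and suppose that the fraction of the
first $n$ terms lying in any given interval converges to the integral of a
density $f$ over that interval. Nothing is assumed about the origin of the
numbers or the speed of convergence. Nobel, Morvai and Kulkarni \cite{NMK}
showed that $f$ can be recovered in $L_1$ from every such sequence when bounds
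on its variation are given in advance, and that finiteness of the variation is
not enough. Regression was treated in the same spirit in \cite{MKN}. Adams
and Nobel \cite{AN} proved that some restriction on $f$ is needed even for
sample paths of ergodic processes.

The scheme of \cite{NMK} compares histograms having more and more cells, and
so retains a great deal of information about the past. We ask how much of
this information is needed. Memory will be measured by the number of states
of a deterministic machine that reads each term once. For orientation, a
machine that merely records the time and the number of visits to one interval
can reach about $n^2/2$ states within $n$ steps.

Inference with limited memory has been studied mostly for random data. Cover
\cite{Cov} showed that four states suffice to test the bias of a coin with
vanishing error probability if the machine has a clock, that is, if its update
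rule may depend on time. Machines with no clock and a fixed number of states
were analyzed by Hellman and Cover \cite{HC} and by Leighton and Rivest
\cite{LR}; see \cite{BOS} for a survey. For Markov chains, Ferr\`ere,
Henzinger and Kragl \cite{FHK} find the most frequent letter in the limit with
four counters, by counting different letters in different stretches of the
data. Meron and Feder \cite{MF} studied prediction of individual sequences
with a fixed number of states.

The closest earlier results concern deterministic approximate counting, in
which the input is arbitrary and the machine has a clock. Ajtai et al.\
\cite{ABJ} obtained a polynomial lower bound on the number of states needed to
count within a constant factor. Wang \cite{Wang} proved that approximating
the counts of $k$ letters in a word of length $n\ge 3k$, each to within
$n/(3(k-1))$, requires $(cn/k)^{k-1}$ states, where $c>0$ is a constant. Thus
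no polynomial number of states can follow an empirical histogram with an
unbounded number of cells. This does not settle our question, since we want
only the limit of the histogram, and only when the limit exists. Nor do these
bounds show whether a machine without a clock must pay for one.

We show that the answer is quadratic. Under the variation bounds of
\cite{NMK}, the whole density can be estimated consistently with an
arbitrarily small multiple of $n^2$ states, which is less than is needed to
record a single relative frequency. With $o(n^2)$ states, the worst-case
limiting error is no better than that obtained by ignoring the data. In terms
of bits, $2\log_2 n-C$ suffice for large $n$ whatever the constant $C$, and
$2\log_2 n-C_n$ do not suffice if $C_n\to\infty$. With a clock the threshold
is $\log_2 n$ bits.

Our machine examines one interval at a time, as in \cite{FHK}. It checks a
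precise estimate with a short counter, and when a check fails it gives up
precision to make room for a longer counter. The lower bound has two parts.
First, if the class of densities has a non-isolated member, then a consistent
machine is forced to keep time: beyond some state it has no cycles on nearly
typical input. Second, a machine without cycles and with few states must send
two very different inputs to the same state. The second part is a version of
Wang's two-letter bound for machines whose states are not arranged in layers
by time.

\section{The Limited Memory Setting}
\label{SET}

Write $\mu_f(A)=\int_A f\,dx$, let $\|\cdot\|$ be the $L_1$ norm, and let
\[
\rho(f,g)=\sup_t|\mu_f(-\infty,t]-\mu_g(-\infty,t]| .
\]
We use the terminology of \cite{NMK}. The set $\Omega(f)$ consists of the
sequences $\bx=(x_1,x_2,\ldots)$ such that
$n^{-1}\sum_{t\le n}I\{x_t\in A\}\to\mu_f(A)$ for every interval $A$. Such
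sequences are called {\em stationary}, with {\em limiting density} $f$. For a
class $\F$ of densities put $\Omega(\F)=\bigcup_{f\in\F}\Omega(f)$. A scheme
assigns to $x_1,\ldots,x_n$ an estimate $\phi_n$, and it is {\em consistent}
for $\Omega(\F)$ if $\|\phi_n-f\|\to0$ whenever $f\in\F$ and
$\bx\in\Omega(f)$.

For non-decreasing $\alpha:\Z^+\to(0,\infty)$, the class $\F(\alpha)$ consists
of the densities whose total variation on $[-i,i)$ is less than $\alpha(i)$
for each $i$, and $\Omega(\alpha)=\Omega(\F(\alpha))$. Theorem 1 of
\cite{NMK} states that there is a consistent scheme for $\Omega(\alpha)$.

Call $\F$ {\em regular} if $\rho(f_k,f)\to0$ implies $\|f_k-f\|\to0$ whenever
$f,f_1,f_2,\ldots\in\F$. Since $\rho(f,g)\le\|f-g\|$, every $L_1$ compact
class is regular. The diagonal argument in Theorem 2 of \cite{NMK} gives the
following.

\begin{prop}
\label{reg}
If some scheme is consistent for $\Omega(\F)$, then $\F$ is regular. In
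particular, $\F(\alpha)$ is regular.
\end{prop}

A {\em machine} has a set $S$ of states, numbered by positive integers, an
initial state $s_0$, a Borel update rule $T:S\times\R\to S$, and an output
$\psi_s\in L_1$ for each $s\in S$. It defines the scheme
\[
s_n=T(s_{n-1},x_n),\qquad \phi_n=\psi_{s_n}.
\]
Let $N(n)$ be the number of states that can be reached with at most $n$
inputs. Only the states are counted; there is no charge for evaluating $T$ or
$\psi$. In a {\em clocked machine} the update rule and the outputs may also
depend on $n$, and $W(n)$ denotes the number of states that can be reached
with exactly $n$ inputs. By including the time in the state, one turns a
clocked machine into a machine with $N(n)=\sum_{t=0}^nW(t)$.

\medskip

We now describe a clocked machine for a class $\F$ and a non-decreasing budget
$M:\Z^+\to[1,\infty)$ with $\limsup M(n)/n>0$. List the half-lines
$(-\infty,q]$, $q$ rational, as $J_1,J_2,\ldots$, and let
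$\iota(1),\iota(2),\ldots$ be a sequence of positive integers that takes every
value infinitely often. A {\em stack of height} $k\ge0$ is a list
$(v_1,\ldots,v_k)$ in which $v_l\in[0,1]$ is a multiple of $2^{-l}$. Entry
$l$ serves as a guess for $\mu_f(J_{\iota(l)})$. There are
$C_k=\prod_{l=1}^k(2^l+1)$ stacks of height $k$.

As $M$ is non-decreasing, there is a $c\in(0,1]$ such that $M(2^m)\ge c2^m$
for infinitely many $m$. Choose integers $d_0<d_1<\cdots$ and then
$m_1<m_2<\cdots$ so that
\begin{equation}
\label{par}
3C_k2^{-d_k}\le c\,2^{-k-1},\qquad m_j\ge d_j,\qquad M(2^{m_j})\ge c\,2^{m_j}.
\end{equation}
{\em Epoch} $j$ consists of the times in $(2^{m_j},2^{m_j+1}]$, and is devoted
to the half-line $J_{\iota(j)}$. For $k\le j$, cut it into $2^{d_k}$
consecutive pieces of equal length, called {\em $k$-windows}. These
partitions are nested.

The machine starts with the empty stack and ignores its input outside the
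epochs. In an epoch devoted to $J_i$, while the stack has height $k$, it
counts the visits to $J_i$ in one $k$-window after another. At the end of a
window let $r$ be the relative frequency of $J_i$ in that window, and let $l$
be the largest index $l\le k$ with $\iota(l)=i$. The window {\em fails} if
$l$ exists and $|r-v_l|>2^{-l}$. Otherwise it {\em passes}. The stack
changes in just two cases.
\begin{itemize}
\item[(a)] If the window fails, entries $l,\ldots,k$ are deleted. The machine
waits for the end of the $(l-1)$-window containing the failed window, and then
continues at height $l-1$.
\item[(b)] If the window passes, is the last one in the epoch, and
$\iota(k+1)=i$, then a multiple of $2^{-k-1}$ nearest to $r$ is added to the
stack as $v_{k+1}$.
\end{itemize}
Given a stack of height $k$, let $\hat p_i$ be its highest entry $v_l$ with
$\iota(l)=i$, or zero if there is none. The output is a density $g\in\F$,
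fixed in advance for each stack, that comes within $1/(k+1)$ of minimizing
\begin{equation}
\label{out}
D(g)=\sum_{i\ge1}2^{-i}\,|\mu_g(J_i)-\hat p_i| .
\end{equation}
The update rule does not involve $\F$. Variation bounds may therefore be
supplied after the data have been read.

\begin{thm}
\label{thm1}
Let $\F$ be a regular class.
\begin{itemize}
\item[(i)] If $M\ge1$ is non-decreasing and $\limsup M(n)/n>0$, then the
clocked machine above is consistent for $\Omega(\F)$ and has $W(n)\le M(n)$
for all $n\ge1$.
\item[(ii)] For each $\epsilon>0$ there is a machine that is consistent for
$\Omega(\F)$ and has $N(n)\le\epsilon n^2+n+1$ for all $n$. Its states can be
numbered so that $s_n/n^2\to0$ along every stationary sequence.
\end{itemize}
\end{thm}

The next theorem shows that $s_n/n^2$ cannot tend to zero at any prescribed
rate, even if each sequence is allowed finitely many exceptions. Call
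$f\in\F$ {\em non-isolated} if it is a limit, in the metric $\rho$, of other
members of $\F$.

\begin{thm}
\label{thm2}
Suppose that $\F$ has a non-isolated member $f$, and that a machine is
consistent for $\Omega(\F)$. Then for every function $G(n)=o(n^2)$ there is
an $\bx\in\Omega(f)$ along which $s_n>G(n)$ infinitely often. In particular,
$\limsup N(n)/n^2>0$.
\end{thm}

For $\Omega(\alpha)$, more than consistency is lost below the threshold. Note
that the estimate $\phi_n\equiv0$ has error one.

\begin{thm}
\label{thm3}
(i) If a machine has $N(n)=o(n^2)$, then for every $\alpha$ there are
$f\in\F(\alpha)$ and $\bx\in\Omega(f)$ such that $\limsup\|\phi_n-f\|\ge1$.

(ii) If a clocked machine has $W(n)=o(n)$, then for any densities $f$ and $g$
there are sequences in $\Omega(f)$ and $\Omega(g)$ that put it in the same
state at time $n$ for infinitely many $n$.
\end{thm}

\begin{cor}
Let $\F$ be a regular class with at least two members, for instance
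$\F(\alpha)$, and let $M\ge1$ be non-decreasing. A clocked machine with
$W\le M$ that is consistent for $\Omega(\F)$ exists if and only if
$\limsup M(n)/n>0$.
\end{cor}

With a clock, then, two densities are as demanding as all of $\F(\alpha)$.
Without a clock they are not.

\begin{prop}
\label{fin}
Let $\F$ be finite, with at least two members. Some machine with $N(n)=O(n)$
is consistent for $\Omega(\F)$, and every consistent machine has
$N(n)\ge n+1$.
\end{prop}

An infinite $L_1$ compact class has a non-isolated member. For compact
classes with at least two members there are thus only two possibilities: the
threshold is linear if the class is finite, and quadratic otherwise. We do
not determine the threshold without a clock for infinite classes all of whose
members are isolated.

\head{Example:} The normal densities with variance one and mean in a set
$\Theta$ belong to $\F(\alpha)$ with $\alpha\equiv1$. If $\Theta$ is finite,
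$\log_2n+O(1)$ bits of memory suffice. If $\Theta=\{0,1,1/2,1/3,\ldots\}$,
the threshold is $2\log_2n$ bits, the same as for the whole of $\F(\alpha)$.

\head{Remark:} The lower bounds come from the demand that every stationary
sequence be handled. For random data with marginal density in a regular
class, a clocked machine can work with any non-decreasing budget
$M(n)\to\infty$. At stage $j$, begun once $M(n)\ge(j+1)!$, it counts the
visits to $J_{\iota(j)}$ in $j$ consecutive observations. It keeps all the
counts and uses the latest frequencies in (\ref{out}), with tolerance $1/j$.
These frequencies converge almost surely for independent observations, by
Hoeffding's inequality, and in probability for a stationary ergodic process.
Consistency in the same sense follows as in the proof of Theorem \ref{thm1}.

\medskip

Section \ref{PT1} analyzes the machine described above. Section \ref{PT2}
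contains the lower bounds, and Section \ref{PP} the proofs of the two
propositions.

\section{Proof of Theorem \ref{thm1}}
\label{PT1}

Fix any density $f$ and any $\bx\in\Omega(f)$, and put $p_i=\mu_f(J_i)$. The
error $e_i(n)=|\sum_{t\le n}I\{x_t\in J_i\}-np_i|$ is $o(n)$. The relative
frequency $r$ of $J_i$ in any $k$-window of epoch $j$ satisfies
\begin{equation}
\label{win}
|r-p_i|\le 2^{d_k+1}\,2^{-m_j}\max_{n\le 2^{m_j+1}}e_i(n),
\end{equation}
and for fixed $i$ and $k$ the right side tends to zero as $j\to\infty$. Call
an entry of the stack {\em permanent} if it is never deleted afterwards.

\begin{lem}
\label{perm}
For each $l\ge1$ the stack eventually has a permanent entry $l$.
\end{lem}

\noindent{\bf Proof:} We use induction on $l$, and consider only times at
which entries $1,\ldots,l-1$ are permanent. Put $i=\iota(l)$, and let $l^+$
be the next index after $l$ with $\iota(l^+)=i$.

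Entry $l$ is written only at the end of an $(l-1)$-window. Because the lower
entries are permanent, it can be deleted only when a window is compared with
$v_l$ itself. Such a window is a $k$-window with $l\le k<l^+$. By
(\ref{win}), from some epoch on, the relative frequency of $J_i$ is within
$2^{-l-2}$ of $p_i$ in every $k$-window with $l-1\le k<l^+$. A value $v_l$
written from then on is within $2^{-l-1}+2^{-l-2}$ of $p_i$. It is therefore
within $2^{-l}$ of every frequency with which it is compared, and is
permanent.

It remains to exclude the possibility that entry $l$ is absent from some time
on. In that case the height stays equal to $l-1$, so no window fails. The
next epoch devoted to $J_i$ then ends with an application of rule (b), which
is a contradiction. $\Box$

\medskip

A permanent entry may have been written early, when the data were misleading,
and it is not tested directly once higher entries for the same half-line cover
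it. The next lemma shows that it is accurate nonetheless.

\begin{lem}
\label{acc}
For each $i$ one has $\hat p_i\to p_i$ as $n\to\infty$.
\end{lem}

\noindent{\bf Proof:} Suppose that entries $l<l'$ are on the stack and that
they are consecutive among the indices with $\iota=i$. Entry $l'$ was written
from a window that passed a comparison with $v_l$. Entry $l$ has not changed
since then, for otherwise entry $l'$ would have been deleted. Hence
$|v_{l'}-v_l|\le2^{-l}+2^{-l'-1}\le2\cdot2^{-l}$. Summing a geometric series
gives
\begin{equation}
\label{coh}
|v_{l'}-v_l|\le4\cdot2^{-l}
\end{equation}
for all entries $l\le l'$ of the stack with $\iota(l)=\iota(l')$.

Fix $l$ with $\iota(l)=i$, and let $v_l^*$ be the permanent value of entry
$l$. Let $K\ge l$, and consider an epoch devoted to $J_i$ that begins after
entries $1,\ldots,K$ have become permanent. By (\ref{coh}), every passing
window in this epoch has $|r-v_l^*|\le5\cdot2^{-l}$.

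If a failure reduces the height to $k$, then the failed window and the
subsequent wait lie inside a single $k$-window. The height does not increase
before the end of the epoch, so different failures give different values of
$k$, all at least $K$. By (\ref{par}), the fraction of the epoch not covered
by passing windows is at most $\sum_{k\ge K}2^{-d_k}\le2^{-K}$. The relative
frequency of $J_i$ in the whole epoch is therefore within
$5\cdot2^{-l}+2^{-K}$ of $v_l^*$. By (\ref{win}) with $k=0$, this frequency
tends to $p_i$ along the epochs devoted to $J_i$. As $K$ was arbitrary,
$|v_l^*-p_i|\le5\cdot2^{-l}$.

A second use of (\ref{coh}) shows that $|\hat p_i-p_i|\le9\cdot2^{-l}$ once
entry $l$ is permanent. Finally, $l$ can be taken arbitrarily large. $\Box$

\head{Proof of Theorem \ref{thm1}:} Let $f\in\F$ and $\bx\in\Omega(f)$. The
height $k_n$ of the stack at time $n$ tends to infinity by Lemma \ref{perm},
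and $D(f)\to0$ by Lemma \ref{acc}. Thus
$D(\phi_n)\le D(f)+1/(k_n+1)\to0$, and so
$\mu_{\phi_n}(J_i)\to\mu_f(J_i)$ for every $i$. Distribution functions that
converge at the rationals to a continuous distribution function converge
uniformly. Hence $\rho(\phi_n,f)\to0$, and regularity gives
$\|\phi_n-f\|\to0$.

We now count states. Before the first epoch there is only one. Let
$2^{m_j}<n\le2^{m_{j+1}}$. Each epoch adds at most one entry, so the height
$k$ is at most $j$. The position in the current window is determined by $n$
and $k$. Besides the stack, the machine needs to hold only a count between
$0$ and $2^{m_j-d_k}$, or a flag showing that it is waiting. By (\ref{par}),
the number of states of height $k$ at time $n$ is at most
\begin{equation}
\label{cnt}
C_k(2^{m_j-d_k}+2)\le3C_k2^{m_j-d_k}\le2^{-k-1}c\,2^{m_j}.
\end{equation}
Summing over $k$ gives $W(n)\le c2^{m_j}\le M(2^{m_j})\le M(n)$, which proves
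(i).

For (ii), take $M(n)=\max\{1,\epsilon n\}$ and include the time in the state.
Then $N(n)\le1+\sum_{t=1}^n(1+\epsilon t)\le\epsilon n^2+n+1$. Give a state
with time $n$ and height $k$ the weight $n2^{-k/4}$. The right side of
(\ref{cnt}) is at most $2^{-k-1}n$, so the number of states of weight at most
$u$ does not exceed
\[
2^{m_1}+1+\sum_{k\ge0}2^{-k-1}(u2^{k/4})^2\le2^{m_1}+1+2u^2 .
\]
Number the states in order of weight. Then
$s_n\le2^{m_1}+1+2n^22^{-k_n/2}$, and this is $o(n^2)$ along every stationary
sequence by Lemma \ref{perm}. $\Box$

\section{Proofs of Theorems \ref{thm2} and \ref{thm3}}
\label{PT2}

A {\em word} $w$ is a finite sequence of reals, and $|w|$ is its length.
Write $s\cdot w$ for the state reached from $s$ on reading $w$. States that
cannot be reached from $s_0$ are discarded. Define the discrepancy
\[
\Delta_f(w)=\sup_t\Big|\,\#\{i:w_i\le t\}-|w|\,\mu_f(-\infty,t]\,\Big| .
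\]
It is subadditive under concatenation, and satisfies $\Delta_f(w)\le|w|$ and
$\Delta_f(w)\le\Delta_g(w)+|w|\rho(f,g)$. If
$\Delta_f(x_1\cdots x_n)=o(n)$, then $\bx\in\Omega(f)$.

For a density $f$ and $j\ge1$, list points $q_1,\ldots,q_j$ with
$\mu_f(-\infty,q_i]=(i-\frac12)/j$. This list has discrepancy at most $1/2$.
Concatenate the lists for $j=1,2,\ldots$, and call the initial segments of the
resulting sequence {\em $f$-blocks}. If an $f$-block $w$ contains exactly $j$
complete lists, then $j\le\sqrt{2|w|}$ and at most $j$ terms remain. Thus
\begin{equation}
\label{blk}
\Delta_f(w)\le3\sqrt{|w|}\qquad\mbox{for every $f$-block $w$.}
\end{equation}

\head{Definition:} A word is {\em $\eta$-typical for $f$} if each of its
initial segments $w$ satisfies $\Delta_f(w)\le\eta|w|+3\sqrt{|w|}$.

\medskip

For example, a $g$-block is $\rho(f,g)$-typical for $f$. Let $\W(f,g,L)$ be
the set of finite concatenations of $f$-blocks and $g$-blocks of lengths at
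least $L$, including the empty word. By (\ref{blk}), each $w\in\W(f,g,L)$ has
the following properties.
\begin{itemize}
\item[(W1)] $\Delta_h(w)\le3|w|/\sqrt L$ for $h=\lambda f+(1-\lambda)g$, where
$\lambda$ is the fraction of $w$ occupied by $f$-blocks.
\item[(W2)] If $\eta\ge\rho(f,g)+3/\sqrt L$, then $\Delta_f(w)\le\eta|w|$ and
$w$ is $\eta$-typical for $f$.
\end{itemize}
For the last assertion, note that an initial segment of $w$ is a word of
$\W(f,g,L)$ followed by one block.

\begin{lem}
\label{cat}
Let $w_k$ be $\eta_k$-typical for $f$, where $\eta_k\to0$ and
$|w_1\cdots w_k|/k\to\infty$. Then $w_1w_2\cdots\in\Omega(f)$.
\end{lem}

\noindent{\bf Proof:} If the $n$th term lies in $w_k$, then $k=o(n)$. Let
$n_l$ be the number of the first $n$ terms that lie in $w_l$. The discrepancy
of the first $n$ terms is at most
$\sum_{l\le k}(\eta_ln_l+3\sqrt{n_l})\le o(n)+3\sqrt{kn}=o(n)$. $\Box$

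\medskip

The next lemma explains why a consistent machine must keep time. If it could
be held in a cycle of nearly typical input, an adversary could wait there
until any desired detour had become negligible. The argument is of the
locking sequence type introduced by Blum and Blum \cite{BB}.

\begin{lem}
\label{cyc}
Let $\K$ be a $\rho$-compact set of densities. Let $Q$ be a set of states
that can be entered from every state, and suppose that $Q$ is visited only
finitely often along each sequence in $\Omega(\K)$. Then there are a word $z$
and an $\eta>0$ with the following property. If $t$ can be reached from
$s_0\cdot z$, and $t\cdot w=t$ for a non-empty word $w$, then
$\Delta_h(w)>\eta|w|$ for all $h\in\K$.
\end{lem}

\noindent{\bf Proof:} Suppose not, and put $t_0=s_0$. One can then choose
inductively states $t_k$, non-empty words $w_k$, and densities $h_k\in\K$ with
\[
t_k\cdot w_k=t_k,\qquad\Delta_{h_k}(w_k)\le|w_k|/k,
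\]
in such a way that some word $z_k$ leads from $t_{k-1}$ through $Q$ to $t_k$.
Pass to a subsequence along which $h_k\to h\in\K$, joining the connecting
words accordingly. After renumbering, $\Delta_h(w_k)/|w_k|\to0$.

Put $r_k=k\sum_{l\le k+1}(|z_l|+|w_l|)$, and let
\[
\bx=z_1\,w_1^{r_1}\,z_2\,w_2^{r_2}\cdots ,
\]
where powers denote repetition. If the $n$th term lies in
$z_{k+1}w_{k+1}^{r_{k+1}}$, then $n\ge r_k$. The first $n$ terms consist of
complete copies of the words $w_l$, whose discrepancies from $h$ add up to
$o(n)$, and of at most $r_k/k\le n/k$ other terms. Thus $\bx\in\Omega(h)$.
But $Q$ is visited infinitely often along $\bx$. $\Box$

\medskip

The exponent two comes from the following count. Labelling a state by the
extreme letter counts of the inputs that reach it goes back to \cite{ABJ}, and
the corners of such labels are used in the potential function argument of
\cite{Wang}. Here the absence of cycles takes the place of both the layers
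and the potential.

\begin{lem}
\label{grid}
Let a machine read the two symbols $a$ and $b$, starting from a state $s$.
Suppose that no non-empty string leads from a state reachable from $s$ back to
that state. Then for each integer $m\ge0$ at least $(m+1)^2$ states can be
reached from $s$ both by a string containing at most $m$ symbols $a$ and by a
string containing at most $m$ symbols $b$.
\end{lem}

\noindent{\bf Proof:} For $t$ reachable from $s$, let $A(t)$ be the least
number of $a$'s in a string leading from $s$ to $t$, and let $B(t)$ be the
least number of $b$'s. The two minima may be attained by different strings.
Then
\begin{equation}
\label{AB}
\begin{aligned}
A(t\cdot a)&\le A(t)+1,&\qquad B(t\cdot a)&\le B(t),\\
A(t\cdot b)&\le A(t),&\qquad B(t\cdot b)&\le B(t)+1.
\end{aligned}
\end{equation}
Let $S(i,j)=\{t:A(t)\le i,\ B(t)\le j\}$. We must show that
$|S(m,m)|\ge(m+1)^2$, and may assume that this set is finite.

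Fix $0\le i,j\le m$. The set $S(i,j)$ is finite and contains $s$. As there
are no cycles, it contains a state $t$ such that neither $t\cdot a$ nor
$t\cdot b$ belongs to it. By (\ref{AB}), the first of these facts forces
$A(t)=i$ and the second forces $B(t)=j$. So the pair $(A,B)$ takes all
$(m+1)^2$ values in $\{0,\ldots,m\}^2$. $\Box$

\begin{lem}
\label{meet}
Let $y$ be a word, $t_0=s_0\cdot y$, and $\W=\W(f,g,L)$. Let $R(n)$ be the
number of states $t_0\cdot w$ with $w\in\W$ and $|w|\le n$. Suppose that
\begin{itemize}
\item[(i)] $t_0\cdot ww'\ne t_0\cdot w$ whenever $w,w'\in\W$ and $w'$ is
non-empty;
\item[(ii)] $R(n)=o(n^2)$.
\end{itemize}
Then there are sequences $\bx\in\Omega(f)$ and $\bx'\in\Omega(g)$ and distinct
states $t_1,t_2,\ldots$, each of which is visited along both $\bx$ and $\bx'$.
\end{lem}

\noindent{\bf Proof:} Define the depth of a state $t$ to be the least length
of a word $w\in\W$ with $t_0\cdot w=t$. We construct states $t_k$ of finite
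depths $n_k$, beginning with $n_0=0$. Given $t_k$, put
\[
b_k=\Big\lceil\sqrt{R(2n_k)}\,\Big\rceil\ge1,\qquad
L_k=\max\Big\{L,\Big\lceil\sqrt{n_k/b_k}\,\Big\rceil\Big\}.
\]
Regard the $f$-block and the $g$-block of length $L_k$ as two symbols. By
(i), Lemma \ref{grid} applies at $t_k$ with $m=b_k$. It yields more than
$R(2n_k)$ states, so one of them, $t_{k+1}$, has depth $n_{k+1}>2n_k$. This
state is reached from $t_k$ by a concatenation $u_k$ of the two blocks that
contains at most $b_k$ copies of the $g$-block, and also by a concatenation
$u_k'$ that contains at most $b_k$ copies of the $f$-block. Set
\[
\bx=y\,u_0u_1u_2\cdots,\qquad\bx'=y\,u_0'u_1'u_2'\cdots .
\]
Every $t_k$ is visited along both sequences.

Since $n_k\to\infty$, (ii) gives $b_k=o(n_k)$. Hence $L_k\to\infty$ and
$b_kL_k=o(n_k)$. As $n_l\le2^{l-k}n_k$ for $l\le k$, it follows that
\[
\sum_{l\le k}b_lL_l=o(n_k).
\]
If the $n$th term of $\bx$ lies in $u_k$, then
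$n>|u_0\cdots u_{k-1}|\ge n_k$ by the definition of depth. The $g$-blocks
therefore occupy a set of positions of density zero in $\bx$. Removing them,
and the prefix $y$, leaves an infinite concatenation of $f$-blocks whose
lengths tend to infinity. This lies in $\Omega(f)$ by Lemma \ref{cat}, and
hence so does $\bx$. In the same way $\bx'\in\Omega(g)$. $\Box$

\head{Proof of Theorem \ref{thm2}:} Replacing $G$ by its running maximum, we
may take it to be non-decreasing. Suppose that $s_n\le G(n)$ for all large
$n$ along each sequence in $\Omega(f)$.

Choose $f'\in\F$ different from $f$, and let
$Q=\{s:\|\psi_s-f'\|<\|f-f'\|/2\}$. Every word can be continued to a sequence
in $\Omega(f')$, so by consistency $Q$ can be entered from every state.
Consistency also implies that $Q$ is visited finitely often along each
sequence in $\Omega(f)$. Let $z$ and $\eta$ be given by Lemma \ref{cyc} with
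$\K=\{f\}$.

We claim that there are an extension $y$ of $z$ and an $\eta'>0$ such that
\begin{equation}
\label{lock}
s_0\cdot yw\le G(|yw|)\qquad\mbox{whenever $w$ is $\eta'$-typical for $f$.}
\end{equation}
If not, start with $z$ and, for $k=1,2,\ldots$, append the $f$-block of length
$k$ followed by a $(1/k)$-typical word at whose end the bound is violated. By
Lemma \ref{cat} the resulting sequence lies in $\Omega(f)$. It has $s_n>G(n)$
infinitely often, contrary to our assumption.

Since $f$ is non-isolated, there are $g\in\F$ different from $f$ and an
integer $L$ with $\rho(f,g)+3/\sqrt L\le\min\{\eta,\eta'\}$. Condition (i) of
Lemma \ref{meet} follows from (W2) and the choice of $z$. By (W2) and
(\ref{lock}), $R(n)\le G(|y|+n)$, which gives condition (ii). Let $t_k$ be
the states provided by that lemma. They are distinct, so the times at which
they are visited tend to infinity along each of the two sequences.
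Consistency now makes $\psi_{t_k}$ converge both to $f$ and to $g$, which is
impossible.

Finally, if $N(n)=o(n^2)$, renumber the states in order of the length of the
shortest word reaching them. Then $s_n\le N(n)$ on every input, which
contradicts what has just been proved. $\Box$

\head{Proof of Theorem \ref{thm3}:} (i) Suppose that the upper limit of the
error is less than one along every sequence in $\Omega(\alpha)$. Let $f,g,f'$
be uniform densities on three disjoint intervals of length greater than
$2/\alpha(1)$, and let $\K=\{\lambda f+(1-\lambda)g:0\le\lambda\le1\}$. The
density $f'$ and all members of $\K$ have total variation less than
$\alpha(1)$, and so lie in $\F(\alpha)$.

The set $Q=\{s:\|\psi_s-f'\|<1\}$ can be entered from every state. For
$s\in Q$ and $h\in\K$ one has $\|\psi_s-h\|>1$, because $\|h-f'\|=2$. Hence
$Q$ is visited finitely often along each sequence in $\Omega(\K)$. Take $z$
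and $\eta$ from Lemma \ref{cyc}, and choose $L$ with $3/\sqrt L\le\eta$.
Lemma \ref{meet} applies with $y=z$: condition (i) follows from (W1), and
condition (ii) from $R(n)\le N(|z|+n)$. For the states that it provides,
\[
\|\psi_{t_k}-f\|+\|\psi_{t_k}-g\|\ge\|f-g\|=2 .
\]
So the error is at least one infinitely often along $\bx$ or along $\bx'$,
which is a contradiction.

(ii) Include the time in the state. The resulting machine has no cycles, and
$N(n)=\sum_{t\le n}W(t)=o(n^2)$. Apply Lemma \ref{meet} with $y$ empty and
$L=1$. Each common state specifies both a time and a state of the clocked
machine. $\Box$

\section{Proofs of the Propositions}
\label{PP}

\noindent{\bf Proof of Proposition \ref{reg}:} Let $f,f_1,f_2,\ldots\in\F$
with $\rho(f_k,f)\to0$, and fix a consistent scheme. Choose inductively an
$f_k$-block $w_k$ of length at least $k$, so long that the estimate produced
from $w_1\cdots w_k$ is within $1/k$ of $f_k$. This is possible because a
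finite prefix does not affect the limiting density. By Lemma \ref{cat},
$w_1w_2\cdots\in\Omega(f)$. The same estimates therefore converge to $f$, and
$\|f_k-f\|\to0$. The assertion about $\F(\alpha)$ now follows from Theorem 1
of \cite{NMK}. $\Box$

\head{Proof of Proposition \ref{fin}:} For each pair $f\ne g$ in $\F$ choose a
half-line $J$ with $\mu_f(J)\ne\mu_g(J)$. Choose a fraction $p/q$ strictly
between these two numbers and different from $\mu_h(J)$ for all $h\in\F$. In
round $m=1,2,\ldots$, the test for this pair adds up the integers
$qI\{x_t\in J\}-p$, starting from zero, until the sum has absolute value at
least $2^m$. The winner is the member of the pair whose drift, $q\mu_f(J)-p$
or $q\mu_g(J)-p$, has the sign of the sum. A round runs all the tests in
turn. If some density wins all its tests in the round, it becomes the output.

Round $m$ uses $O(2^m)$ states, and on every input it lasts at least a fixed
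multiple of $2^m$ steps. Hence $N(n)=O(n)$.

Let the input have limiting density $h\in\F$, and let $\theta>0$ be the least
absolute drift of a test under $h$. Every test ends, since its drift is not
zero. Fix $0<\delta\le\theta/2$. If a test starts at a sufficiently late
time $t$, then after $r$ steps its sum, multiplied by the sign of its drift,
is at least
\begin{equation}
\label{drift}
\theta r-\delta(t+r)-\delta t\ \ge\ \theta r/2-2\delta t .
\end{equation}
In round $m$ it thus lasts at most $1+2(2^m+2\delta t)/\theta$ steps. For
small $\delta$, the starting times $\tau_m$ of the rounds therefore satisfy
$\tau_{m+1}\le\frac32\tau_m+O(2^m)$, and so $\tau_m=O(2^m)$. Now apply
(\ref{drift}) again, with $\delta$ so small that $2\delta\tau_{m+1}<2^m$ for
all $m$. In every late round each test ends with the sign of its drift, so
$h$ wins all its tests. The machine is therefore consistent.

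For the lower bound, take any consistent machine and any $f\in\F$, and apply
Lemma \ref{cyc} with $\K=\{f\}$ as in the proof of Theorem \ref{thm2}.
Repeating one long $f$-block after $z$ leads through infinitely many distinct
states. If $N(n+1)=N(n)<\infty$ for some $n$, then only finitely many states
could be reached. Hence $N(n)\ge n+1$ for all $n$. $\Box$

\end{document}
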